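\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\HT}{\mathrm{HT}}

\title{A Short Proof of the Oracle Property of Half-Thresholding\\ under Global-local Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a normal linear model with grouped regressors and a block orthogonal design. The half-thresholding rule keeps a group when its posterior mean retains more than half of its least squares estimate. Paul, Ghosh and Chakrabarti showed that this rule has the oracle property under polynomial-tailed global-local priors, whether the global parameter is tuned, estimated or given a prior. We give one short, self-contained proof for all three cases. It rests on the fact that, near zero, the prior density of the shrinkage coefficient is a power function up to bounded factors. The proof needs no theory of slowly varying functions, no case distinction on the tail index and no monotonicity in the global parameter. It also works under weaker assumptions.
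\end{abstract}

\section{Introduction}

In many regression problems the predictors come in groups, such as the levels of a factor or the basis functions of an additive component, and one has to decide which groups matter. We work with the model
\begin{equation}\label{model}
y\sim \N_n\Big(\sum_{g=1}^{G_n}X_g\beta_g,\ \sigma^2I_n\Big),
\end{equation}
where $X_g$ is an $n\times m_g$ matrix. A group is \emph{active} if its true coefficient vector $\beta_g^0$ is nonzero. Following Fan and Li (2001) \cite{FL}, a procedure has the \emph{oracle property} if it finds exactly the active groups with probability tending to one, and estimates their coefficients with the same limiting law as least squares in the true model.

Global-local priors do not produce exact zeros, so they must be supplemented by a selection rule. For the horseshoe prior, Carvalho et al.\ (2010) \cite{CPS} proposed comparing the posterior shrinkage weight with one half. Datta and Ghosh (2013) \cite{DG} analysed this rule through posterior concentration inequalities, which Ghosh et al.\ (2016) \cite{GTGC} and Ghosh and Chakrabarti (2017) \cite{GC} extended to polynomial-tailed priors. Tang et al.\ (2018) \cite{Tang} studied its oracle property in orthogonal regression with a fixed number of active variables.

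Paul, Ghosh and Chakrabarti (2023) \cite{PGC} established the oracle property for grouped regressors with a growing number of active groups. Their result is stated as six theorems, according to the conclusion and the treatment of the global parameter $\tau$. (Numbering and comparisons here refer to the arXiv version of December 2024.) The proofs take about a hundred numbered displays and adapt further arguments from \cite{GC,GTGC,PC}. They use Karamata's theory, separate estimates for different tail indices, an incomplete gamma inequality, a Chernoff--Hoeffding bound, and monotonicity of the posterior weight in $\tau$.

The closest alternative argument we know is that of Salomond (2017) \cite{Sal}, building on van der Pas et al.\ (2016) \cite{PSS}. It concerns testing risks for groups of size one. The type I error is controlled there by bounding the posterior weight by three terms and inverting normal tails. The shrinkage of a large observation $x$ is bounded by $O(1/|x|)$, which is enough for testing but not for asymptotic normality. Han (2026) \cite{Han} derives much finer expansions, including one for the selection threshold, for groups of size one under smoothness conditions on the prior.

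Our aim is to prove the whole oracle property of \cite{PGC} by a short argument. There are three simplifications. Firstly, for an inactive group we never estimate the posterior weight. Selection depends only on the sign of one integral, and this sign condition directly bounds the null density on the selection region. Secondly, a single deterministic bound for active groups gives both their selection and asymptotic normality. Thirdly, both bounds hold simultaneously over an interval of values of $\tau$. The tuned, empirical Bayes and full Bayes rules all average over such an interval, so one theorem covers them.

Several of these ideas have precedents. Bounding an error probability by comparing densities on the rejection region is the classical argument for likelihood ratio tests; see Wald (1945) \cite{Wald}. Splitting the posterior shrinkage into a gamma-type part and an exponentially small part comes from \cite{DG,GC,GTGC}. Proposition \ref{active} is a version of that estimate which is uniform in the group size, and we prove it in full. Uniformity in the global parameter was used for adaptation in \cite{Sal} and by van der Pas et al.\ (2017) \cite{PSV}.

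Section \ref{sec2} describes the prior and the rule and states the two bounds. Section \ref{sec3} states the oracle results, Section \ref{sec4} contains all proofs, and Section \ref{sec5} concludes.

\subsection{Notation}

Let $\A=\{g:\beta_g^0\ne0\}$, $q_n=|\A|$ and $p_\A=\sum_{g\in\A}m_g$. On a vector or on $X$, the subscript $\A$ collects the active blocks. We put $\Sigma_\A=X_\A^\T X_\A$ and use symmetric square roots. We write $\D$ for the data, $\widehat\beta_g$ for the least squares estimate, $\|\cdot\|$ for the Euclidean norm, and $a_n\lesssim b_n$ for $a_n=O(b_n)$.

As in \cite{PGC}, $\sigma^2$ is fixed and known, $G_n\to\infty$, each $X_g$ has full column rank, and $X_g^\T X_h=0$ for $g\ne h$. In particular $G_n\le\sum_g m_g\le n$.

\section{The Prior and the Half-Thresholding Rule}\label{sec2}

\subsection{Hierarchical form}

Given $\tau$, the groups are independent a priori, with
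\begin{equation}\label{prior}
\beta_g\mid\lambda_g,\tau\sim\N_{m_g}\big(0,\ \sigma^2\tau^2\lambda_g^2(X_g^\T X_g)^{-1}\big),
\qquad \lambda_g^2\ \text{has density}\ u^{-a-1}L(u),\quad u>0.
\end{equation}
Here $a>0$, and the normalizing constant is absorbed into $L$. The following is assumed throughout.

\medskip
\noindent\textbf{Assumption 1.} There are constants $c_0,M>0$ and $u_0\ge1$ such that $L(u)\le M$ for all $u>0$, and $L(u)\ge c_0$ for all $u\ge u_0$.
\medskip

\noindent These are the bounds assumed in \cite{PGC}, where in addition $L$ is slowly varying and $a\ge\frac12$.

Define
\[
Z_g=\sigma^{-1}(X_g^\T X_g)^{1/2}\widehat\beta_g,\quad
\theta_g=\sigma^{-1}(X_g^\T X_g)^{1/2}\beta_g^0,\quad
W_g=\|Z_g\|^2,\quad
\kappa_g=\frac1{1+\tau^2\lambda_g^2}.
\]
By block orthogonality the $Z_g$ are jointly sufficient, and under the true parameter they are independent $\N(\theta_g,I)$ vectors. Under the hierarchy, $Z_g\mid\kappa_g\sim\N(0,\kappa_g^{-1}I)$. So the likelihood of $\kappa_g$, when $m_g=m$ and $W_g=w$, is proportional to
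\[
\ell(\kappa)=\kappa^{m/2}e^{-\kappa w/2}.
\]
With $\pi_\tau$ denoting the prior density of $\kappa_g$ given $\tau$, we get
\begin{equation}\label{postmean}
E(\beta_g\mid\tau,\D)=\{1-k_{m_g,\tau}(W_g)\}\widehat\beta_g,
\qquad
k_{m,\tau}(w)=\frac{\int_0^1\kappa\,\ell(\kappa)\pi_\tau(\kappa)\,d\kappa}{\int_0^1\ell(\kappa)\pi_\tau(\kappa)\,d\kappa}.
\end{equation}

\subsection{The Half-Thresholding (HT) rule}

Let $\nu_n$ be a probability measure on $(0,\infty)$, which may depend on the data in any measurable way. Define the shrinkage, the selected set and the HT estimator by
\begin{equation}\label{rule}
\widehat\kappa_g=\int k_{m_g,\tau}(W_g)\,\nu_n(d\tau),\qquad
\widehat\A=\{g:\widehat\kappa_g<\tfrac12\},\qquad
\widehat\beta_g^{\HT}=(1-\widehat\kappa_g)\widehat\beta_g\,I\{g\in\widehat\A\}.
\end{equation}
The procedures of \cite{PGC} correspond to the following choices.
\begin{enumerate}
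\item \emph{Tuning.} $\nu_n$ is the point mass at a nonrandom $\tau_n$.
\item \emph{Empirical Bayes.} $\nu_n$ is the point mass at $\widehat\tau^{\,d}$, where $d\in\{1,2\}$ and
\begin{equation}\label{EB}
\widehat\tau=\frac{\max\{1,N/c_2\}}{G_n},\qquad N=\#\{g:W_g>c_1\log G_n\},\qquad c_1\ge2,\ c_2\ge1.
\end{equation}
For $d=1$ this is the grouped form of the estimator of van der Pas et al.\ (2014) \cite{PKV}. For $d=2$ it is the modified estimator of \cite{PGC}.
\item \emph{Full Bayes.} $\nu_n$ is the posterior distribution of $\tau$, so that $\widehat\kappa_g=E(\kappa_g\mid\D)$.
\end{enumerate}

The next two propositions contain all that the oracle property requires of the posterior. The first concerns inactive groups, for which $W_g\sim\chi^2_{m_g}$. The second will be applied to active groups.

\begin{proposition}\label{inactive}
Fix $m\ge1$ and let $W\sim\chi_m^2$. As $t\downarrow0$,
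\[
P\big(k_{m,\tau}(W)<\tfrac12\ \text{for some }\tau\in(0,t]\big)=O\bigg(\Big\{\frac{t^2}{\log(1/t)}\Big\}^{a}\bigg).
\]
\end{proposition}

\begin{proposition}\label{active}
There is a constant $K$, depending only on $a,c_0,M,u_0$, such that for all $m\ge1$ and $\tau\in(0,1]$,
\[
k_{m,\tau}(w)\le\frac{Km}{w}\qquad\text{whenever}\quad w\ge K\{m+\log(1/\tau)\}.
\]
\end{proposition}

\section{Main Theoretical Results}\label{sec3}

The oracle property consists of selection consistency,
\begin{equation}\label{SC}
P(\widehat\A=\A)\to1,
\end{equation}
and asymptotic normality: for every sequence of nonrandom unit vectors $\alpha\in\mathbb R^{p_\A}$,
\begin{equation}\label{AN}
\alpha^\T\Sigma_\A^{1/2}(\widehat\beta_\A^{\HT}-\beta_\A^0)\xrightarrow{d}\N(0,\sigma^2).
\end{equation}
We measure the signal strength by $\rho_n=\min_{g\in\A}\|\theta_g\|^2/m_g$, with $\min\emptyset=\infty$.

\begin{theorem}[Oracle property]\label{main}
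Suppose that $\rho_n/\log n\to\infty$. Suppose also that, for a constant $B>0$ and nonrandom $t_n\le1$,
\begin{equation}\label{window}
P\big(\nu_n([n^{-B},t_n])=1\big)\to1.
\end{equation}
\begin{enumerate}
\item[(a)] If the group sizes are bounded and $G_n\{t_n^2/\log(1/t_n)\}^a\to0$ with $t_n\to0$, then \eqref{SC} holds.
\item[(b)] With probability tending to one,
\[
\big\|\Sigma_\A^{1/2}(\widehat\beta_\A^{\HT}-\widehat\beta_\A)\big\|^2\le 4K^2\sigma^2\,p_\A/\rho_n .
\]
In particular, \eqref{AN} holds if $p_\A=o(\rho_n)$.
\end{enumerate}
\end{theorem}

We now recover the six theorems of \cite{PGC}, using the labels of that paper for the assumptions.
\begin{enumerate}
\item[(A1)] The eigenvalues of $X_g^\T X_g/n$ are bounded away from zero, uniformly in $n$ and $g\in\A$.
\item[(A2)] $\min_{g\in\A}\min_j|\beta_{gj}^0|\gtrsim n^{-b}$ for some $0\le b<\frac12$.
\item[(A3)] $s=\sup_n\max_g m_g<\infty$.
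\end{enumerate}
For asymptotic normality, \cite{PGC} assumes two-sided bounds on the eigenvalues of $X^\T X/n$, called (C1), and active coefficients bounded away from zero, called (C2). These imply (A1), and (A2) with $b=0$.

\subsection{Oracle properties when $\tau$ is a tuning parameter}

The conditions placed on $q_n$ and $\tau_n$ in \cite{PGC} are the following.
\begin{enumerate}
\item[(B1)] $G_n^{\epsilon_1}\lesssim q_n\lesssim G_n^{\epsilon_2}$, where $0\le\epsilon_1<\epsilon_2<1$.
\item[(B2)] $(q_n/G_n)^{\frac{1+\delta_2}{1-\epsilon_2}}\lesssim\tau_n\lesssim(q_n/G_n)^{\frac{1+\delta_1}{1-\epsilon_1}}$, where $\delta_2>\delta_1>\frac{\epsilon_2-\epsilon_1}{1-\epsilon_2}$.
\item[(C3)] $\tau_n\to0$, $\ G_n\sqrt{\tau_n}\log(1/\tau_n)\to\infty$ and $q_n\sqrt{\tau_n}\log(1/\tau_n)\to0$.
\end{enumerate}

\begin{corollary}[Theorems 1 and 2 of \cite{PGC}]\label{tuned}
Let $a\ge\frac12$ and assume (A1)--(A3). The tuned rule satisfies \eqref{SC} under (B1) and (B2). It satisfies \eqref{AN} if $b=0$ and (C3) holds.
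\end{corollary}

\subsection{Oracle properties of the empirical Bayes and full Bayes rules}

\begin{corollary}[Theorems 3, 4 and 5 of \cite{PGC}]\label{empirical}
Assume (A1)--(A3) and let $d\in\{1,2\}$. The empirical Bayes rule satisfies \eqref{SC} if $q_n\lesssim G_n^\epsilon$ for some $0<\epsilon<1-\frac1{2ad}$. It satisfies \eqref{AN} if $b=0$ and $q_n=o(G_n)$.
\end{corollary}

\begin{remark}
Theorem 3 of \cite{PGC} has $d=1$, $a>\frac12$ and $\epsilon<\min\{\frac12,1-\frac1{2a}\}$, together with a polynomial lower bound on $q_n$. Their Theorem 5 has $d=2$, $a\ge\frac12$ and $\epsilon<\frac12$. Their Theorem 4 gives \eqref{AN} for $q_n\lesssim G_n^\epsilon$ with $\epsilon<\frac12$. Corollary \ref{empirical} contains all these ranges.
\end{remark}

For the full Bayes rule, \cite{PGC} confines $\tau$ to an interval shrinking to zero.
\begin{enumerate}
\item[(D1)] The prior of $\tau$ is supported on $[\gamma_{1n},\gamma_{2n}]$, where $\gamma_{2n}\to0$ and $G_n\gamma_{2n}\{\log(1/\gamma_{2n})\}^{s/2-1}\to0$. Further, (C3) holds with $\gamma_{1n}$ in place of $\tau_n$.
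\end{enumerate}
That paper also requires $\log(1/\gamma_{1n})\asymp\log G_n$, $\gamma_{2n}/\gamma_{1n}\to\infty$ and polynomial bounds on $q_n$. We do not need these.

\begin{corollary}[Theorem 6 of \cite{PGC}]\label{full}
Let $a\ge\frac12$ and assume (A1)--(A3) and (D1). The full Bayes rule satisfies \eqref{SC}. It also satisfies \eqref{AN} if $b=0$.
\end{corollary}

\subsection{The role of the group sizes}

Assumption (A3) is not repeated in the statements of Theorems 2 and 4 of \cite{PGC}, although their proofs appeal to an estimate derived under it. Our proofs of \eqref{AN} use (A3) only to obtain $p_\A=o(n)$, so they remain valid for unbounded groups under that condition. The next proposition shows that this condition cannot be removed. It plays no part in the proofs of the results above.

\begin{proposition}\label{sizes}
Let $\sigma=1$ and $X^\T X=nI$, let every active coefficient equal $1$, and assume \eqref{window}. If $\liminf p_\A/n>0$, then \eqref{AN} fails.
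\end{proposition}

\begin{remark}
For example, take $X=\sqrt n\,I_n$ with one active group of size $\lfloor n/2\rfloor$, and let all other groups be singletons. With $\tau=1/G_n$ or $\tau=\widehat\tau$, this meets the listed hypotheses of Theorem 2 or Theorem 4 of \cite{PGC}, respectively. Those theorems must therefore be read with a restriction on the group sizes.
\end{remark}

\section{Proofs}\label{sec4}

We begin with the one lemma that is needed. Put $\kappa_0=1/(1+u_0)\le\frac12$, $M_1=2^{a+1}M$ and $r=a+m/2$.

\begin{lemma}\label{power}
For every $\tau\in(0,1]$,
\[
\pi_\tau(\kappa)\le M_1\tau^{2a}\kappa^{a-1}\ \text{ on }(0,\tfrac12],
\qquad
\pi_\tau(\kappa)\ge c_0\tau^{2a}\kappa^{a-1}\ \text{ on }(0,\kappa_0].
\]
\end{lemma}

\begin{proof}
The substitution $u=(1-\kappa)/(\kappa\tau^2)$ gives $\pi_\tau(\kappa)=\tau^{2a}\kappa^{a-1}(1-\kappa)^{-a-1}L(u)$. If $\kappa\le\kappa_0$, then $u\ge u_0$. Now apply Assumption 1.
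\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{inactive}}]
Let $t\le1$ be so small that $\lambda_g^2\le1/(3t^2)$ has prior probability at least $\frac12$. Then $\pi_\tau$ gives mass at least $\frac12$ to $[\frac34,1)$ for every $\tau\le t$. Let $R$ be the set of $w>0$ such that $k_{m,\tau}(w)<\frac12$ for some $\tau\le t$. It is open, since each $k_{m,\tau}$ is continuous.

By \eqref{postmean}, the inequality $k_{m,\tau}(w)<\frac12$ says that
\[
\int_{1/2}^1(2\kappa-1)\ell(\kappa)\pi_\tau(\kappa)\,d\kappa
<\int_0^{1/2}(1-2\kappa)\ell(\kappa)\pi_\tau(\kappa)\,d\kappa .
\]
Restricting to $[\frac34,1)$, the left side is at least $\frac14(\frac34)^{m/2}e^{-w/2}$. By Lemma \ref{power}, the right side is at most
\[
M_1t^{2a}\int_0^{1/2}\kappa^{r-1}e^{-\kappa w/2}\,d\kappa
\le M_1t^{2a}\min\{1/r,\ \Gamma(r)(2/w)^r\}.
\]
Hence, with $C$ independent of $t$ and $w$,
\begin{equation}\label{region}
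e^{-w/2}\le Ct^{2a}\min\{1,w^{-r}\}\qquad\text{for all }w\in R.
\end{equation}
The first term of the minimum shows that $R\subset[a\log(1/t),\infty)$ for small $t$. The second shows that $w^{m/2-1}e^{-w/2}\le Ct^{2a}w^{-a-1}$ on $R$. Therefore
\[
P(W\in R)\le\frac{Ct^{2a}}{2^{m/2}\Gamma(m/2)}\int_{a\log(1/t)}^\infty w^{-a-1}\,dw
=O\big(t^{2a}\{\log(1/t)\}^{-a}\big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{active}}]
Let $P_w$ and $E_w$ refer to the posterior density, proportional to $\ell\pi_\tau$. Since $\kappa\le1$,
\[
k_{m,\tau}(w)\le E_w(\kappa\mid\kappa\le\kappa_0)+P_w(\kappa>\kappa_0).
\]
On $(0,\kappa_0]$, Lemma \ref{power} places $\tau^{-2a}\ell\pi_\tau$ between $c_0$ and $M_1$ times $\kappa^{r-1}e^{-\kappa w/2}$. So, if $V$ is a gamma variable with shape $r$ and rate $w/2$,
\begin{equation}\label{near}
E_w(\kappa\mid\kappa\le\kappa_0)\le\frac{M_1}{c_0}E(V\mid V\le\kappa_0)\le\frac{M_1}{c_0}EV=\frac{M_1}{c_0}\cdot\frac{2a+m}{w}.
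\end{equation}
On $(\kappa_0,1)$ we have $\ell\le e^{-\kappa_0w/2}$. On $[\kappa_0/4,\kappa_0/2]$ we have $\ell\ge(\kappa_0/4)^{m/2}e^{-\kappa_0w/4}$. By Lemma \ref{power}, the latter interval has prior mass at least $\tau^{2a}/C$, where $C$ depends only on $a,c_0,u_0$. Thus
\begin{equation}\label{far}
P_w(\kappa>\kappa_0)\le C\tau^{-2a}(4/\kappa_0)^{m/2}e^{-\kappa_0w/4}\le Ce^{-\kappa_0w/8}\le\frac{8C}{\kappa_0w},
\end{equation}
provided that $\kappa_0w/8\ge2a\log(1/\tau)+\frac m2\log(4/\kappa_0)$. For $K$ large enough, this condition follows from $w\ge K\{m+\log(1/\tau)\}$, and the bounds \eqref{near} and \eqref{far} add up to at most $Km/w$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
For $g\in\A$ we have $\|Z_g\|\ge\theta_g^\T Z_g/\|\theta_g\|$, and the right side is $\N(\|\theta_g\|,1)$. Hence
\[
P\big(\|Z_g\|<\|\theta_g\|/2\big)\le e^{-\|\theta_g\|^2/8}\le e^{-\rho_n/8}.
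\]
Since $ne^{-\rho_n/8}\to0$, the event
\[
\Omega_n=\{W_g\ge m_g\rho_n/4\ \text{for all }g\in\A\}\cap\{\nu_n([n^{-B},t_n])=1\}
\]
has probability tending to one.

Take $n$ so large that $\rho_n>4K(2+B\log n)$. On $\Omega_n$, Proposition \ref{active} then applies to every $g\in\A$ and every $\tau\in[n^{-B},t_n]$. Averaging over $\nu_n$ gives
\begin{equation}\label{small}
\widehat\kappa_g\le\frac{Km_g}{W_g}\le\frac{4K}{\rho_n}<\frac12\qquad(g\in\A).
\end{equation}
In particular $\A\subset\widehat\A$ on $\Omega_n$.

(a) On $\Omega_n$, the average $\widehat\kappa_g$ can fall below $\frac12$ only if $k_{m_g,\tau}(W_g)<\frac12$ for some $\tau\le t_n$. Only finitely many group sizes occur, so Proposition \ref{inactive} and a union bound over the inactive groups give
\[
P(\widehat\A\ne\A)\le P(\Omega_n^c)+O\big(G_n\{t_n^2/\log(1/t_n)\}^a\big)\to0.
\]

(b) The matrix $\Sigma_\A$ is block diagonal. So on $\Omega_n$, by \eqref{small},
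\[
\big\|\Sigma_\A^{1/2}(\widehat\beta_\A^{\HT}-\widehat\beta_\A)\big\|^2
=\sigma^2\sum_{g\in\A}\widehat\kappa_g^2W_g
\le\sigma^2\sum_{g\in\A}\frac{4K}{\rho_n}\,Km_g
=\frac{4K^2\sigma^2p_\A}{\rho_n}.
\]
Finally, $\alpha^\T\Sigma_\A^{1/2}(\widehat\beta_\A-\beta_\A^0)=\sigma\alpha^\T(Z_\A-\theta_\A)$ is exactly $\N(0,\sigma^2)$. If $p_\A=o(\rho_n)$, the Cauchy--Schwarz inequality and Slutsky's theorem give \eqref{AN}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{tuned}--\ref{full}}]
We check the hypotheses of Theorem \ref{main}. By (A1) and (A2), $\rho_n\gtrsim n^{1-2b}$, so $\rho_n/\log n\to\infty$.

\emph{The lower endpoint in \eqref{window}.} Since $G_n\le n$, it is enough to bound $\tau$ below by a multiple of a fixed power of $G_n$. Under (B1) and (B2), $\tau_n\gtrsim G_n^{-(1+\delta_2)/(1-\epsilon_2)}$. Under (C3), for large $n$ we have $1\le G_n\sqrt{\tau_n}\log(1/\tau_n)\le G_n\tau_n^{1/4}$, so $\tau_n\ge G_n^{-4}$. The same holds for $\gamma_{1n}$ under (D1). By definition, $G_n^{-d}\le\widehat\tau^{\,d}\le1$.

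\emph{Asymptotic normality.} Dividing the last two limits in (C3) gives $q_n=o(G_n)$, which is assumed outright in Corollary \ref{empirical}. So in each case $p_\A\le sq_n=o(n)$, while $\rho_n\gtrsim n$ because $b=0$. Apply part (b) with $t_n=1$.

\emph{Selection for the tuned and full Bayes rules.} As $a\ge\frac12$, part (a) applies whenever $t_n\to0$ and $G_nt_n\{\log(1/t_n)\}^{-1/2}\to0$. Under (D1) this holds with $t_n=\gamma_{2n}$, because $s/2-1\ge-\frac12$. Under (B1) and (B2) it holds with $t_n=\tau_n$, because
\[
\tau_n\lesssim G_n^{-(1+\delta_1)(1-\epsilon_2)/(1-\epsilon_1)}=o(1/G_n).
\]

\emph{Selection for the empirical Bayes rules.} For an inactive group, Markov's inequality gives
\[
P(W_g>2\log G_n)\le G_n^{\epsilon-1}Ee^{(1-\epsilon)W_g/2}=G_n^{\epsilon-1}\epsilon^{-m_g/2}.
\]
Since $c_1\ge2$, it follows that $EN\le q_n+\epsilon^{-s/2}G_n^\epsilon\lesssim G_n^\epsilon$. Fix $\eta$ with $\epsilon<\eta<1-\frac1{2ad}$. By Markov's inequality again, $P(N>G_n^\eta)\to0$. So \eqref{window} holds with $t_n=G_n^{-d(1-\eta)}$, and $G_nt_n^{2a}=G_n^{1-2ad(1-\eta)}\to0$. Apply part (a).
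\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{sizes}}]
Here $\|\theta_g\|^2=nm_g$ for $g\in\A$, and $\rho_n=n$. Put $\xi=Z_\A-\theta_\A$. As $p_\A\le n$, the event $\Omega_n\cap\{\|\xi\|\le2\sqrt n\}$ has probability tending to one. On it, $nm_g/4\le W_g\le9nm_g$ for all $g\in\A$.

For such $(m,w)=(m_g,W_g)$, the variable $V$ in \eqref{near} satisfies $1/(9n)\le EV\le4(2a+1)/n$ and $EV^2=(1+1/r)(EV)^2\le3(EV)^2$. So for large $n$,
\[
E(V\mid V\le\kappa_0)\ge E[V\,I\{V\le\kappa_0\}]\ge EV-EV^2/\kappa_0\ge\frac1{18n}.
\]
Lemma \ref{power} gives $E_w(\kappa\mid\kappa\le\kappa_0)\ge(c_0/M_1)E(V\mid V\le\kappa_0)$, and \eqref{far} gives $P_w(\kappa\le\kappa_0)\ge\frac12$, uniformly in $\tau\in[n^{-B},1]$. Together with \eqref{small}, this yields $c_*/n\le\widehat\kappa_g\le4K/n$ for all $g\in\A$, where $c_*=c_0/(36M_1)$.

Let $H$ be the diagonal matrix with blocks $\widehat\kappa_gI_{m_g}$, $g\in\A$, and take $\alpha=\theta_\A/\|\theta_\A\|$. On the event above, the left side of \eqref{AN} equals
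\[
\alpha^\T\xi-\alpha^\T H\theta_\A-\alpha^\T H\xi
\ \le\ \alpha^\T\xi-c_*\sqrt{p_\A/n}+8K/\sqrt n .
\]
Since $\alpha^\T\xi\sim\N(0,1)$, the probability that it is positive has limit superior less than $\frac12$. This rules out \eqref{AN}.
\end{proof}

\section{Concluding Remarks}\label{sec5}

The oracle property of half-thresholding follows from the comparison of $\pi_\tau(\kappa)$ with $\tau^{2a}\kappa^{a-1}$ near zero. For an inactive group, the factor $\tau^{2a}$ becomes a bound on the probability of selection. For an active group that factor cancels, and the shrinkage is bounded by a multiple of the mean of a gamma variable.

The method of choosing $\tau$ enters only through \eqref{window}. To treat another estimator of $\tau$, it therefore suffices to show that it lies in a suitable interval with probability tending to one. Like the theory in \cite{PGC}, our argument relies on block orthogonality and a known error variance, and it does not address general designs.

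\end{document}
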